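# SHARP BEST-CASE LIMITS ON ACCELERATING THE STOCHASTIC RULER METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the least simulation effort with which the stochastic ruler method and its variants can find the best of $N$ solutions. Suppose that the starting point is uniform, the optimal solution is unique, and the neighborhood graph is regular, with degree and diameter polylogarithmic in $N$. With a fixed number of ruler comparisons per iteration, the estimate based on visit counts needs $N$ observations, and the estimate based on the embedded chain needs $\sqrt N$. With a deterministic nondecreasing number of comparisons, $\exp\sqrt{2\ln N}$ observations are needed. A new variant, which raises the number of comparisons as the embedded chain moves, needs $\exp\sqrt{\ln N}$, and no adaptive nondecreasing rule does better. Up to a factor $1+o(1)$ in its logarithm, each of these four quantities is a lower bound for *every* objective function, and each is attained on *every* such graph by a suitable objective function and tuning.

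## 1 INTRODUCTION

Random search is used in discrete stochastic optimization when there are too many solutions to simulate them all. The hope is that a favorable objective function will guide the search to an optimal solution long before enumeration would. A convergence theorem does not tell us whether this ever happens.

The stochastic ruler method of Yan and Mukai (1992) accepts a candidate solution if it passes a series of comparisons with a random threshold, and it lengthens the series as the search proceeds. Alrefaei and Andradóttir (2001) fix the number of comparisons and report the most visited solution. Alrefaei and Andradóttir (1997) observe that acceptance depends only on the candidate, so that a poor solution can collect many visits. They propose to count only the visits of the embedded chain, or else to report the solution with the best sample average. Their evidence for acceleration is a comparison of stationary probabilities and an experiment with 50 solutions. The later analyses known to us, including Andradóttir (1999) and Alrefaei and Andradóttir (2005), hold the problem fixed and let the number of iterations grow.

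In this paper we find how much acceleration is possible as a function of the number $N$ of solutions, when the search starts at a uniformly chosen point. The visit count estimate never improves on enumeration. On regular graphs of small degree and diameter, the embedded chain estimate can improve on it quadratically, and no estimate can do more while the number of comparisons is fixed. Letting this number increase permits much larger gains. The embedded chain then helps a second time: using it to time the increases squares the size of the largest problem that can be solved, to leading order in the logarithm. Even so, no nondecreasing rule is likely to find a unique optimum in $\{0,1\}^d$, by single-coordinate moves, with a number of observations polynomial in $d$. This holds even for linear objective functions.

Square-root bounds also occur in the query complexity of local search (Aldous 1983; Brânzei, Choo, and Recker 2023). Those bounds concern the hardest objective function, while ours concern the easiest. With a fixed number of comparisons, the search is a discrete-time case of Bouchaud's trap model (see Ben Arous and Černý 2006). The effect behind our upper bounds, that choosing neighbors in proportion to $w$ favors solutions roughly in proportion to $w^2$, also underlies the locally balanced proposals of Zanella (2020). Amir et al. (2020) separate adaptive from nonadaptive monotone changes of conductances, and they study recurrence through monotone sequences of potentials; see also Park and Ray (2024). Our adaptive lower bound uses such a sequence, obtained here from obstacle problems. We also use standard facts on electrical networks (Lyons and Peres 2016) and the path method of Diaconis and Stroock (1991).

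Section 2 describes the methods and states the main theorem. Section 3 treats the two counting estimates, and Section 4 treats the best average estimate. Sections 5 and 6 give lower and upper bounds for an increasing number of comparisons. Section 7 concludes.

## 2 THE STOCHASTIC RULER METHOD

The problem is
$$\min_{x\in\mathcal S} f(x)=\mathbb E H(x),\qquad |\mathcal S|=N<\infty,$$
where $H(x)$ is the output of a simulation at $x$. The ruler $\Theta$ is uniform on $(a,b)$, and $p(x)=\mathbb P\{H(x)\le\Theta\}$. The next two assumptions hold throughout.

**Assumption 1** *The function $R'\ge0$ on $\mathcal S\times\mathcal S$ is symmetric and vanishes on the diagonal. The neighborhood graph, whose edges are the pairs with $R'(x,z)>0$, is connected. We write $D(x)=\sum_zR'(x,z)$ and $R(x,z)=R'(x,z)/D(x)$.*

**Assumption 2** *The starting point is uniform on $\mathcal S$. Every simulation output and every ruler value is a fresh independent sample, and $0<p(x)<1$ for all $x$.*

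The modified stochastic ruler method has an integer parameter $M\ge1$.

**Algorithm 1**

**Step 0:** *Draw $X_0$. Give it count $V(X_0)=1$ and give all other solutions count zero. Set $k=0$ and $X_0^*=X_0$.*

**Step 1:** *Draw a candidate $Z_k$ from $R(X_k,\cdot)$.*

**Step 2:** *Compare observations of $H(Z_k)$ with observations of $\Theta$, one pair at a time. As soon as an output exceeds its ruler, stop and set $X_{k+1}=X_k$. If this does not happen in $M$ comparisons, set $X_{k+1}=Z_k$.*

**Step 3:** *Increase $k$ by one, and then increase $V(X_k)$ by one. Let $X_k^*$ maximize $V/D$, keeping the previous estimate in a tie. Return to Step 1.*

We call an acceptance in Step 2 a *move*. The two variants of Alrefaei and Andradóttir (1997) change only the estimate. **Algorithm 2** increases $V(X_k)$ only after a move, so it counts entries into each solution. **Algorithm 3** reports a simulated solution with the lowest sample average. The method of Yan and Mukai (1992) replaces $M$ by a deterministic nondecreasing sequence $M_k$ and reports $X_k^*=X_k$. We add the following variant.

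**Algorithm 4**

**Step 0:** *As in Algorithm 1. Also choose a bounded nondecreasing sequence of positive integers $m(0),m(1),\dots$*

**Step 1:** *As in Algorithm 1.*

**Step 2:** *As in Algorithm 1, with $M=m(t)$, where $t$ is the number of moves made so far.*

**Step 3:** *As in Algorithm 2.*

**Definition 1** *A set $A$ has been* found *once the starting point or some candidate belongs to $A$. A method has* settled *by iteration $k$ if $X_j^*$ is optimal for all $j\ge k$.*

Our lower bounds hold on arbitrary graphs. To match them we use the following condition.

**Assumption 3** *The graph is regular with degree $d\ge3$ and diameter $\ell$, and $R'=1/d$ on its edges. There is a unique optimal solution $x^*$.*

**Theorem 1** *Suppose that Assumption 3 holds, and let $N\to\infty$ with $d,\ell\le(\ln N)^{c_0}$ for a constant $c_0$. Define $n^*$ as follows.*

| Row | Method | $n^*$ |
|---|---|---|
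| 1 | Algorithm 1 | $N$ |
| 2 | Algorithm 2 | $\sqrt N$ |
| 3 | Deterministic nondecreasing $M_k$, with $X_k^*=X_k$ | $\exp\sqrt{2\ln N}$ |
| 4 | Algorithm 4 | $\exp\sqrt{\ln N}$ |

1. *Fix $\gamma<1$. In each row, the probability that any estimate produced within $(n^*)^\gamma$ observations equals $x^*$ tends to zero, uniformly over all problems and tunings. In rows 2–4 this holds for every estimate chosen among the solutions found. In row 4 it also holds for every adaptive nondecreasing choice of $M_k$.*

2. *In each row, for every graph and every position of $x^*$, there are a problem and a tuning for which the method succeeds within $(n^*)^{1+o(1)}$ observations with probability tending to one. Success means settling in rows 1, 2, and 4, and it means $X_k=x^*$ at a prescribed iteration in row 3. In these problems, every solution is joined to $x^*$ by a shortest path along which $f$ never increases.*

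Part 1 follows from Theorems 2, 3, and 7, because each iteration uses at least one observation. Part 2 follows from Theorem 4 with $M=1$ and from Theorem 9.

For fixed $M$, put $w=p^M$. The chain $\{X_k\}$ has transition probabilities $P(x,z)=R(x,z)w(z)$ for $z\ne x$. It is reversible with respect to $Dw$, with conductances $c(x,z)=R'(x,z)w(x)w(z)$ and energy
$$\mathcal E(g)=\sum_xD(x)w(x)g(x)(g-Pg)(x)=\tfrac12\sum_{x,z}c(x,z)(g(x)-g(z))^2 .$$
The embedded chain is the random walk with these conductances. Its invariant measure is $c(x)=\sum_zc(x,z)$.

If $H(x)\in[a,b]$, then $f(x)=b-(b-a)p(x)$. To construct a problem we therefore need only prescribe $p$ or $w$. Any output distributions on $[a,b]$ with the corresponding means will serve.

We also use the maximal ergodic inequality: if $Y_0,Y_1,\dots$ is stationary and nonnegative, and $u>0$, then
$$\mathbb P\Big\{\sup_{t\ge1}t^{-1}\textstyle\sum_{i<t}Y_i\ge u\Big\}\le \mathbb EY_0/u. \tag{1}$$

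## 3 THE VISIT COUNT AND EMBEDDED CHAIN APPROACHES

In this section $M$ is fixed. The two lower bounds use only that a candidate $z$ is accepted with a probability $w(z)$ depending on $z$ alone. They therefore apply to any ruler distribution and any fixed test of the candidate.

Let $\tau_1$ be the first $k$ with $X_k\ne X_0$. For $t\ge1$,
$$\mathbb P\{X_0=y,\ \tau_1=t,\ X_t=z\}\le R(y,z)w(z)/N. \tag{2}$$

**Theorem 2** *For Algorithm 1, every $x\in\mathcal S$, and every $k$,*
$$\mathbb P\{X_j^*=x\text{ for some }j\le k\}\le\frac{1+kw(x)}N .$$

**Proof.** Suppose that $X_0=y\ne x$ and $\tau_1=t$. Then $y$ has count at least $t$ from its departure onward. For $x$ to become the estimate by iteration $k$, it must be visited at least $tD(x)/D(y)$ times during iterations $t,\dots,k$.

Let $W$ count the visits to $x$ at times $0,\dots,k-1$. By (2) and the Markov property, the case $X_0\ne x$ has probability at most
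$$\frac1N\sum_{y,z}R(y,z)w(z)\sum_{t\ge1}\mathbb P_z\Big\{\frac{D(y)W}{D(x)}\ge t\Big\}\le\frac1{ND(x)}\sum_zD(z)w(z)\,\mathbb E_zW .$$
Since $Dw$ is invariant, the last sum is $kD(x)w(x)$. The case $X_0=x$ adds $1/N$. ∎

Inspecting $k+1\le N$ solutions in random order encounters $x$ with probability $(k+1)/N$. In this sense Algorithm 1 never improves on enumeration.

For $A\subseteq\mathcal S$, put $D_{\min}=\min_xD(x)$ and
$$\delta(A)=\frac{\sum_{x\in A}D(x)}{ND_{\min}} .$$
If $D$ is constant, then $\delta(A)=|A|/N$. The set $A$ may consist of the optimal solutions, or of all acceptable ones.

**Theorem 3** *For fixed $M$, the probability that $A$ is found within $k$ iterations is at most $[1+k(k+1)/2]\,\delta(A)$.*

**Proof.** By (2) and the invariance of $Dw$,
$$\mathbb P\{X_j=x\}\le\frac1N+\sum_{t=1}^j\sum_z\frac{D(z)w(z)}{ND_{\min}}P^{j-t}(z,x)\le\frac{(j+1)D(x)}{ND_{\min}} .$$
Since $DR=D$, we get $\mathbb P\{Z_j\in A\}\le(j+1)\delta(A)$. Sum over $j<k$ and add $\mathbb P\{X_0\in A\}\le\delta(A)$. ∎

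Both bounds can be attained up to factors polynomial in $d$, $\ell$, and $\ln N$.

**Theorem 4** *Fix $M$, a graph as in Assumption 3, and a vertex $x^*$. Each of the following holds, with probability $1-O(1/\ln N)$, for some problem with unique optimum $x^*$:*

1. *Algorithm 1 settles within $N(d\ell\ln N)^2$ iterations.*
2. *Algorithm 2 settles within $\sqrt N(d\ell\ln N)^2$ iterations.*

Under Assumption 3 we have $D\equiv1$. Fix a breadth-first spanning tree rooted at $x^*$. Let $x'$ be the parent of $x$, let $\mathcal T_x$ be the subtree rooted at $x$, and put $s(x)=|\mathcal T_x|$. Subtrees rooted at equal depth are disjoint, so
$$\sum_{y\in\mathcal T_x}s(y)\le\ell s(x)\quad(x\ne x^*),\qquad\sum_{y\ne x^*}s(y)\le\ell N. \tag{3}$$
All our constructions satisfy $w(x')\ge w(x)$, which gives the last assertion of Theorem 1. The next lemma bounds the number of entries needed to identify $x^*$.

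**Lemma 5** *Suppose that Assumption 3 holds, that $w(x')\ge w(x)$ for $x\ne x^*$, and that all neighbors of $x^*$ have the same value $w^\circ\le w(x^*)/6$. Put $\Gamma=d(\ell+1)$. Start Algorithm 2 anywhere, with initial counts between $0$ and $n_0$. The probability that it has not settled by its $j$th entry into $x^*$ is at most*
$$24N\Gamma\exp\Big(\frac{n_0}{8\Gamma}-\frac j{21\Gamma}\Big).$$

**Proof.** Fix $y\ne x^*$. We have $c(y)\le w^\circ(w(x^*)/d+w^\circ)\le c(x^*)/2$.

Let $z$ be a neighbor of $y$ with the largest $w$. Go from $y$ to $z$ and then follow the tree to $x^*$. Each edge used has conductance at least $w(y)w(z)/d\ge c(y)/d$. The effective resistance between $y$ and $x^*$ is therefore at most $\Gamma/c(y)$. Hence the embedded chain started at $y$ reaches $x^*$ before returning to $y$ with a probability $\beta\ge1/\Gamma$.

Let $\xi_0$ count the entries into $y$ before the first entry into $x^*$. Let $\xi_i$ count those between the $i$th and $(i+1)$st entries into $x^*$. These variables are independent, and each is geometric with parameter $\beta$ given that it is positive. For $i\ge1$ we have $\mathbb E\xi_i=c(y)/c(x^*)\le1/2$, so $\mathbb P\{\xi_i>0\}\le\beta/2$. With $u=1+1/(8\Gamma)$,
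$$\mathbb Eu^{\xi_i}=1+\frac{\mathbb P\{\xi_i>0\}(u-1)}{1-(1-\beta)u},\qquad 1-(1-\beta)u\ge\frac{7\beta}8 .$$
Thus $\mathbb Eu^{\xi_0}\le8/7$, and for $i\ge1$,
$$\mathbb Eu^{\xi_i-1}\le\frac{1+\frac47(u-1)}u\le1-\frac1{21\Gamma}.$$

The count of $y$ can reach that of $x^*$ between entries $i$ and $i+1$ only if $n_0+\xi_0+\dots+\xi_i\ge i$. By Markov's inequality this has probability at most $\frac87u^{n_0}(1-\frac1{21\Gamma})^i$. Sum over $y$ and over $i\ge j$. ∎

**Proof of Theorem 4.** Let $\tau$ be the hitting time of $x^*$ and put $h(x)=\mathbb E_x\tau$. Then $\mathcal E(h)=\sum_xw(x)h(x)$. For a measure $\mu$, define $\mathcal R(\mu)=\sum_{x\ne x^*}\mu(\mathcal T_x)^2/c(x,x')$. By the Cauchy–Schwarz inequality,
$$\sum_x\mu(x)h(x)=\sum_{x\ne x^*}\mu(\mathcal T_x)(h(x)-h(x'))\le\sqrt{\mathcal R(\mu)\mathcal E(h)} .$$
Taking $\mu=w$ gives $\mathcal E(h)\le\mathcal R(w)$. Taking the uniform distribution $\nu$ then gives
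$$\mathbb E\tau\le\sqrt{\mathcal R(\nu)\mathcal R(w)}. \tag{4}$$

*Part 1.* Put $w(x^*)=1/2$ and $w(x)=\epsilon s(x)/N$ elsewhere, with $\epsilon=1/(2\ell\ln N)$. Then $c(x,x')\ge(\epsilon s(x)/N)^2/d$. Hence $\mathcal R(\nu)\le dN/\epsilon^2$ and, by (3), $\mathcal R(w)\le d\ell^2N$. So $\mathbb E\tau\le2d\ell^2N\ln N$.

By (3), the stationary odds against $x^*$ are at most $1/\ln N$. Apply (1) to the stationary chain and condition on starting at $x^*$. It follows that, with probability at least $1-3/\ln N$, the chain is at $x^*$ for at least two thirds of every time interval beginning at $\tau$. On this event $x^*$ holds a strict majority of all visits from iteration $4\tau$ onward. Markov's inequality for $\tau$ completes this part.

*Part 2.* Put
$$w(x^*)=\tfrac12,\qquad w=\tfrac1{12}\text{ at the neighbors of }x^*,\qquad w(x)=\tfrac1{12}\sqrt{s(x)/N}\text{ elsewhere}. \tag{5}$$
Then $c(x,x')\ge s(x)/(144dN)$, so $\mathcal R(\nu)\le144d\ell$. By (3) and the Cauchy–Schwarz inequality,
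$$12\,w(\mathcal T_x)\le s(x)\sqrt{\ell/N}+\mathbf 1\{x'=x^*\}.$$
The edges at $x^*$ have conductance $1/(24d)$, so $\mathcal R(w)\le2d\ell^2N+d^2/3$. By (4), $\mathbb E\tau=O(d\ell^{3/2}\sqrt N)$.

The mean number of iterations between successive entries into $x^*$ is $\sum_xw(x)/c(x^*)=O(d+\sqrt{\ell N})$. By Lemma 5, with probability $1-O(1/N)$ the method settles by entry number $\lceil42\Gamma\ln(N\Gamma)\rceil=O(d\ell\ln N)$. The expected time of that entry is $O(d^2\ell^{3/2}\sqrt N\ln N)$. Markov's inequality completes the proof. ∎

## 4 THE BEST AVERAGE ESTIMATE APPROACH

When the outputs are deterministic, Algorithm 3 settles as soon as it simulates $x^*$. With noise, each newly simulated solution has a chance to take the lead.

**Proposition 6** *Suppose that $x^*$ is the unique optimum and $H(x^*)\le b$. Suppose also that $\mathbb P\{H(x)\le f_0\}\ge q$ for all $x$, where $f_0<f(x^*)$. For $1\le m<N$, the probability that Algorithm 3 settles by iteration $N-m$ is at most*
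$$\frac{b-f(x^*)}{b-f_0}+(1-q^M)^m .$$

**Proof.** By (1), applied to the observations of $b-H(x^*)$, the first term bounds the probability that the running average at $x^*$ is ever at most $f_0$.

Every solution is eventually simulated. Order the nonoptimal solutions by the time of their first simulation. None of the last $m$ is simulated before the $(N-m)$th iteration. Given the past, each of them has probability at least $q^M$ that its first $M$ outputs are all at most $f_0$. If this happens, and the average at $x^*$ is never at most $f_0$, then the estimate produced in that iteration is not $x^*$. ∎

For example, take problem (5) with $M=1$ and outputs in $\{a,b\}$. We may use $f_0=a$, $q=1/(12\sqrt N)$, and $m=\lfloor N/2\rfloor$. With probability at least $1/2-o(1)$, Algorithm 3 has not settled after $N/2$ iterations. By Theorem 2 the same is true of Algorithm 1. On the graphs of Theorem 1, Algorithm 2 settles within $N^{1/2+o(1)}$ iterations with probability tending to one. The advantage of Algorithm 3 in the experiment of Alrefaei and Andradóttir (1997) can therefore be reversed on large problems.

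## 5 AN INCREASING NUMBER OF COMPARISONS

Let $\mathcal F_k$ contain everything that has happened before $Z_k$ is drawn. A schedule is *adaptive* if each $M_k$ is $\mathcal F_k$-measurable. It may use additional randomness and full knowledge of the problem.

**Theorem 7** *Let $M_0\le M_1\le\cdots$ and $n\ge27$, and put*
$$\Lambda=\ln(2n+2),\qquad G=\exp\big\{\tfrac12(\Lambda+\ln(2\Lambda))^2\big\}.$$
*The probability that $A$ is found within $n$ observations is at most*

1. *$6(n+1)^2G\,\delta(A)$ if the schedule is deterministic;*
2. *$6(n+1)^2G\sqrt{\delta(A)}$ if the schedule is adaptive.*

Since $\ln[6(n+1)^2G]\sim\frac12(\ln n)^2$, taking $\delta(A)=1/N$ gives the lower bounds in rows 3 and 4 of Theorem 1.

We account for simulation effort by discounting each observation. Put $\lambda=1/(n+1)$ and $\theta=1-\lambda$. Let $C_k$ be the number of observations made before $Z_k$ is drawn, and put $\phi(x)=\sum_{z\in A}R(x,z)$. Since $C_k\ge k$ and $\theta^n\ge1/e$, the probability in Theorem 7 is at most
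$$\delta(A)+e\sum_{k=0}^n\mathbb E\big[\theta^{C_k}\phi(X_k)\big]. \tag{6}$$

Define the following functions on $\mathcal S$:
$$q=\theta p,\qquad\kappa=\frac\lambda{1-q}\in[\lambda,1],\qquad\zeta_M=\frac\kappa2(1-q^M),\qquad\omega_M=q^M+\zeta_M .$$
Both $\zeta_M$ and $\omega_M$ lie in $[\lambda/2,1]$. The first increases with $M$ and the second decreases.

In a test with at most $M$ comparisons, the discounted probability of acceptance is $q^M\le\omega_M$. The discounted probability of rejection is
$$\sum_{j=1}^M\theta^jp^{j-1}(1-p)=(1-\kappa)(1-q^M)=1-\omega_M-\zeta_M .$$
Consequently, for $g\ge0$,
$$\mathbb E\big[\theta^{C_{k+1}}g(X_{k+1})\mid\mathcal F_k\big]\le\theta^{C_k}\,Q_{M_k}g(X_k), \tag{7}$$
where
$$Q_Mg(x)=\sum_zR(x,z)\big[\omega_M(z)g(z)+(1-\omega_M(z)-\zeta_M(z))g(x)\big].$$
The next lemma bounds the total change in $\omega_M$ as $M$ runs from one to infinity.

**Lemma 8** *Let $\gamma_M=\max_z\omega_M(z)/\omega_{M+1}(z)$. Then $\prod_{M\ge1}\gamma_M\le G$.*

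**Proof.** Fix $z$ and put $U=-\ln q(z)$. For real $m\ge1$, let $\omega_m=\kappa/2+(1-\kappa/2)e^{-mU}$. Since $\kappa\ge\lambda/U$,
$$-\frac{\partial\ln\omega_m}{\partial m}\le\min\Big\{U,\frac{2U^2e^{-mU}}\lambda\Big\}=\frac1m\min\{u,\,tu^2e^{-u}\},$$
where $u=mU$ and $t=2/(\lambda m)\le e^\Lambda$.

If $t\le1$, the last minimum is at most $t$. If $t>1$, put $u_0=\ln t+\ln(2\Lambda)$. Because $\Lambda\ge4$, we have $2\le u_0\le2\Lambda$. For $u\ge u_0$,
$$tu^2e^{-u}\le tu_0^2e^{-u_0}=u_0^2/(2\Lambda)\le u_0 .$$
So the minimum is at most $u_0$ for every $u$. These bounds do not depend on $z$. Integrating over $m\ge1$ gives
$$\sum_M\ln\gamma_M\le1+\int_1^{e^\Lambda}(\ln t+\ln(2\Lambda))\frac{dt}t=1+\frac{\Lambda^2}2+\Lambda\ln(2\Lambda)\le\ln G.\qquad∎$$

**Proof of Theorem 7.** *Part 1.* Put $\mu_k(x)=\mathbb E[\theta^{C_k};X_k=x]$. By (7), $\mu_{k+1}\le\mu_kQ_{M_k}$. Symmetry of $R'$ gives $(D\omega_M)Q_M\le D\omega_M$. Also $\mu_0\le2D\omega_{M_0}/(\lambda ND_{\min})$. By induction,
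$$\mu_k\le\frac{2}{\lambda ND_{\min}}\Big(\prod_{M_0\le M<M_k}\gamma_M\Big)D\omega_{M_k}\le\frac{2(n+1)G}{ND_{\min}}\,D .$$
Since $\sum_xD(x)\phi(x)=\sum_{z\in A}D(z)$, each expectation in (6) is at most $2(n+1)G\delta(A)$. This proves part 1.

*Part 2.* We may assume $\delta(A)\le1$. We may also assume $M_k\le\bar M$ for a constant $\bar M$, by truncating the schedule and then letting $\bar M\to\infty$ in the finite sum (6). Define
$$\begin{aligned}\mathcal E_M(g)&=\sum_xD(x)\omega_M(x)g(x)(g-Q_Mg)(x)\\&=\sum_{x,z}R'(x,z)\omega_M(x)\Big[\tfrac12\omega_M(z)(g(x)-g(z))^2+\zeta_M(z)g(x)^2\Big].\end{aligned}$$
The second expression shows that
$$\frac{\lambda^2}4\sum_xD(x)g(x)^2\le\mathcal E_M(g)\le\gamma_M^2\,\mathcal E_{M+1}(g). \tag{8}$$

Put $g_{\bar M+1}=\phi$. For $M=\bar M,\dots,1$, let $g_M$ minimize $\mathcal E_M(g)$ subject to $g\ge g_{M+1}$. A minimizer exists by (8). Raising one coordinate preserves the constraint, so every partial derivative at $g_M$ is nonnegative. This says that $Q_Mg_M\le g_M$.

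We have $g_1\ge g_2\ge\dots\ge\phi\ge0$, and $M_k$ is nondecreasing. By (7), $\theta^{C_k}g_{M_k}(X_k)$ is therefore a supermartingale. Using the Cauchy–Schwarz inequality and (8),
$$\mathbb E[\theta^{C_k}\phi(X_k)]\le\frac1N\sum_xg_1(x)\le\frac2\lambda\sqrt{\frac{\mathcal E_1(g_1)}{ND_{\min}}} .$$
Minimality gives $\mathcal E_M(g_M)\le\mathcal E_M(g_{M+1})\le\gamma_M^2\mathcal E_{M+1}(g_{M+1})$. Since $0\le\phi\le1$, the first expression for the energy gives $\mathcal E_{\bar M+1}(\phi)\le\sum_{z\in A}D(z)$. Hence $\mathcal E_1(g_1)\le G^2\sum_{z\in A}D(z)$. Each expectation in (6) is thus at most $2(n+1)G\sqrt{\delta(A)}$. ∎

## 6 SCHEDULES THAT ATTAIN THE LIMITS

**Theorem 9** *Consider graphs as in Theorem 1, each with an arbitrary vertex $x^*$. Each of the following holds, with probability tending to one, for some problem with unique optimum $x^*$:*

1. *A suitable deterministic nondecreasing schedule has $X_k=x^*$ at a prescribed iteration, after at most $\exp\{(1+o(1))\sqrt{2\ln N}\}$ observations.*
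2. *Algorithm 4, with a suitable sequence $m(\cdot)$, settles within $\exp\{(1+o(1))\sqrt{\ln N}\}$ observations.*

Throughout this section $N$ is large. Take $\alpha=1$ for part 1 and $\alpha=1/2$ for part 2. Put
$$J=\lceil(\ln N)^{3/4}\rceil,\quad B=N^{1/J},\quad\epsilon=e^{-(\ln N)^{1/8}},\quad K=2d^2\ell^2B\ln N,\quad\rho=(K/\epsilon)^\alpha .$$
Let $r$ be the least integer with $(2\epsilon)^r\le B^{-8}$. Then $\ln B\sim(\ln N)^{1/4}$, $\ln\rho\sim\alpha\ln B$, and $r=O((\ln N)^{1/8})$. Both $B$ and $1/\epsilon$ outgrow every power of $\ln N$. For either $\alpha$ we have $\rho^2\ge K/\epsilon$ and $\rho\ge1/\epsilon$.

We use the tree of Section 3 to assign *levels*. Give $x^*$ level $J$, its neighbors level $J-1$, and every other $x$ level $\lfloor\log_Bs(x)\rfloor$. Levels do not decrease toward the root. Let $A_j$ be the set of solutions of level at least $j$, so that $A_j=\mathcal S$ for $j\le0$.

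In the next two lemmas $M$ is fixed, and $w$ has a constant value $w_j$ on level $j$, with $w_0\le\dots\le w_J$.

**Lemma 10** *Start the chain at $x$. Let $\sigma$ be a stopping time with finite mean, and let $O_j$ be the expected number of times $k<\sigma$ at which $X_k$ has level $j$. For $0\le j<J$,*
$$O_j\le\frac K{w_j}\mathbf 1\{x\notin A_{j+1}\}+K\sum_{l>j}\frac{w_j}{w_l}O_l . \tag{9}$$
*The term $l=J$ may be omitted when $j\le J-2$.*

**Proof.** Let $h(y)$ be the expected time spent on level $j$ before reaching $A_{j+1}$, starting from $y$. We first bound $h$.

Suppose that $g$ vanishes on $A_{j+1}$. Each solution of level $j$ reaches $A_{j+1}$ by a tree path of at most $\ell$ edges, each of conductance at least $w_j^2/d$. An edge $(y,y')$ lies on at most $\ell B$ of these paths. Indeed, $s(y)<B^{j+1}$, while each proper descendant of level $j$ has $s\ge B^j$, so there are at most $B$ such descendants at each depth. The Cauchy–Schwarz inequality along the paths gives
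$$\sum_{y\text{ of level }j}g(y)^2\le\frac{d\ell^2B}{w_j^2}\,\mathcal E(g). \tag{10}$$

Let $\tilde P$ be the transition matrix of the chain watched only on level $j$ and killed on $A_{j+1}$. It is symmetric, because $w$ is constant on level $j$. Extend a function $g$ on level $j$ by zero on $A_{j+1}$ and harmonically on the lower levels. Then $\mathcal E(g)=w_j\langle g,(I-\tilde P)g\rangle$. By (10), the largest eigenvalue of $\tilde P$ is at most $1-\gamma$, where $\gamma=w_j/(d\ell^2B)$. Since $\tilde P$ has nonnegative entries, this also bounds its norm. Therefore
$$\max h\le\sum_{t\ge0}\min\{1,\sqrt Ne^{-\gamma t}\}\le\frac{\ln N}\gamma=\frac K{2dw_j}.$$

Next suppose that $y\notin A_{j+1}$ has a neighbor of level $l>j$. The inequality $(h-Ph)(y)\le1$ gives $h(y)w_l/d\le1+w_j\max h$. Hence $h(y)\le K/w_l$.

Outside $A_{j+1}$, the function $h-Ph$ is the indicator of level $j$. On a level $l>j$, the last bound shows that it is at least $-Kw_j/w_l$. It vanishes at $x^*$ when $j\le J-2$. Now (9) follows from
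$$\mathbb E_x\sum_{k<\sigma}(h-Ph)(X_k)=h(x)-\mathbb E_xh(X_\sigma)\le h(x).\qquad∎$$

**Lemma 11** *Let $1\le i\le J$, and suppose that $w_j\ge\rho w_{j-1}$ for $1\le j\le i$.*

1. *From any starting point, the expected number of moves needed to reach $A_i$ is at most $B^{3/2}$.*
2. *Let $i'\le\min\{i,J-1\}$. From any point of $A_{i'}$, the chain stays in $A_{i'-r}$ for its first $\lfloor B^6\rfloor$ moves with probability at least $1-1/B$.*
3. *Let $\alpha=1$. From any point of $A_i$, the expected number of times $k<T$ with $X_k\notin A_i$ is at most $2\epsilon T$.*

**Proof.** Put $F_j=w_jO_j$. Multiply (9) by $w_j$ and use $\rho^2\ge K/\epsilon$. For $j<i$ this gives
$$F_j\le K\mathbf 1\{x\notin A_{j+1}\}+\sum_{l>j}\epsilon^{\min\{l,i\}-j}F_l , \tag{11}$$
where again $l=J$ may be omitted if $j\le J-2$.

*Part 1.* Let $\sigma$ be the hitting time of $A_i$, so that $F_l=0$ for $l\ge i$. Summing (11) gives $\sum_jF_j\le2JK$. On level $j$, an iteration produces a move that does not raise the level with probability at most $w_j$. The expected number of such moves is thus at most $2JK$. At most $J$ consecutive moves can raise the level. The expected total is at most $(J+1)2JK+J\le B^{3/2}$.

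*Part 2.* We may assume $i'>r$. Let $\sigma$ be the time of move number $\lfloor B^6\rfloor$. A solution of level $l<J$ moves to its parent with probability at least $w_l/d$ per iteration. Hence $\sum_{l<J}F_l\le dB^6$. For $j=i'-t$ with $1\le t\le i'$, induction on $t$ in (11) gives
$$F_j\le\sum_{j<l<J}\epsilon^{\min\{l,i'\}-j}F_l\le\epsilon^tdB^6\Big(1+\sum_{u=1}^{t-1}2^u\Big)\le(2\epsilon)^tdB^6 .$$
The expected number of moves out of $A_{j+1}$ is at most $\sum_{j<l<J}(w_j/w_l)F_l$. Since $\rho\ge1/\epsilon$, this is bounded by the first sum in the display. Taking $t=r$ gives the bound $d/B^2\le1/B$.

*Part 3.* Take $\sigma=T$. Since now $\rho=K/\epsilon$, inequality (9) gives $O_j\le\sum_{l>j}\epsilon^{\min\{l,i\}-j}O_l$ for $j<i$. Sum over $j<i$ and use $\sum_lO_l=T$. ∎

**Proof of Theorem 9.** Put $\Delta=\ln\rho$ and $\eta=(2r+1)\Delta$. For $0\le j\le J$, define
$$v_j=\sqrt{\eta^2+2\Delta(J-j)},\qquad L=v_0,\qquad U_j=e^{v_j-L},\qquad m_j=\lceil v_je^{L-v_j}\rceil .$$
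The problem is given by $p=e^{-U_j}$ on level $j$. We have $L\sim\sqrt{2\alpha\ln N}$, while $\eta$ and $\ln B$ are $o(L)$. The schedule has phases $i=1,\dots,J$, and phase $i$ uses $M=m_i$. These integers are nondecreasing, because $v_i$ decreases in $i$ and $ve^{-v}$ decreases for $v\ge1$.

Regard $j$ as a real variable. Then $-dU_j/dj=\Delta e^{v_j-L}/v_j$, which decreases in $j$. For $j\le i$ it follows that $m_i(U_{j-1}-U_j)\ge\Delta$. Thus Lemma 11 applies in phase $i$.

We next bound the cost of a move in phase $i$. If $j\ge i-2r-1$, then $v_j-v_i\le\eta/v_i\le1$, and so
$$m_iU_j\le v_ie^{v_j-v_i}+1\le v_i+2\eta+1 .$$
Every point of $A_{i-2r-1}$ has a neighbor in that set. The expected number of iterations until the next move from such a point is therefore at most $W_i=de^{v_i+2\eta+1}$. Each iteration uses at most $m_i$ observations, and
$$m_iW_i\le2dLe^{L+2\eta+1}=e^{L+o(L)}. \tag{12}$$

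*Part 1.* Suppose that phase $i$ begins in $A_{i-1}$, and put $T_i=\lceil B^3W_i\rceil$. By Lemma 11, with probability at least $1-B^{-1/2}-B^{-1}$, the chain with $M=m_i$ reaches $A_i$ within $B^2$ moves without leaving $A_{i-1-r}$. The expected time spent in $A_{i-1-r}$ during these moves is at most $B^2W_i$. Hence the chain reaches $A_i$ within $T_i$ iterations with probability at least $1-3B^{-1/2}$.

Choose the length of phase $i$ uniformly from $\{T_i,\dots,2T_i-1\}$, independently of everything else. Apply part 3 of Lemma 11 from the hitting time of $A_i$, with $T=2T_i$. The phase then ends outside $A_i$ with probability at most $3B^{-1/2}+4\epsilon$.

The search begins in $A_0$, so it ends in $A_J=\{x^*\}$ except with probability at most $J(3B^{-1/2}+4\epsilon)=o(1)$. Some deterministic choice of the phase lengths does at least as well as this average. By (12), it uses at most $\sum_i2T_im_i\le e^{L+o(L)}$ observations. Here $L\sim\sqrt{2\ln N}$.

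*Part 2.* Let each phase $i<J$ last $\lceil B^2\rceil$ moves, and let phase $J$ continue forever. This defines $m(\cdot)$ in Algorithm 4.

Suppose that a phase $i<J$ begins in $A_{i-1-r}$. By Lemma 11, except with probability at most $3B^{-1/2}$, the following all happen during the phase: the chain stays in $A_{i-1-2r}$, it reaches $A_i$, and it afterwards stays in $A_{i-r}$. By induction, with probability $1-o(1)$ this holds in all these phases. Phase $J$ then begins in $A_{J-1-r}$, and with probability $1-o(1)$ it stays in $A_{J-1-2r}$ for its first $\lfloor B^6\rfloor$ moves.

Lemma 5 applies in phase $J$ with $n_0=J\lceil B^2\rceil$, because $\rho\ge6$. With probability $1-o(1)$, the method therefore settles by entry number $\lceil B^3\rceil$ into $x^*$ in that phase. By part 1 of Lemma 11, the expected number of moves up to that entry is at most $\lceil B^3\rceil(B^{3/2}+1)=o(B^6)$.

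Thus, with probability $1-o(1)$, every iteration before settling occurs in some phase $i$, at a point of $A_{i-2r-1}$, within the first $B^6$ moves of that phase. By (12), the expected number of observations in all such iterations is at most $\sum_iB^6m_iW_i\le e^{L+o(L)}$. Markov's inequality completes the proof, since now $L\sim\sqrt{\ln N}$. ∎

## 7 CONCLUSION

For a uniform start and a unique optimum on a regular graph of polylogarithmic degree and diameter, we have determined the best-case effort of four stochastic ruler methods to leading order in its logarithm. Counting moves instead of iterations helps in two places. In the estimate, it reduces the effort from $N$ to $\sqrt N$. In the schedule, it reduces the effort from $\exp\sqrt{2\ln N}$ to $\exp\sqrt{\ln N}$. The first gain cannot be improved by another choice among the solutions found, and the second cannot be improved by another adaptive nondecreasing schedule.

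The lower bounds hold for all objective functions. The upper bounds use constructed objective functions and schedules tuned to them, so they do not guarantee these speeds on a given application. Theorem 7 does not cover schedules that sometimes decrease, rulers that change during the search, or tests that tolerate some failed comparisons.
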